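# A Nearly Size-Independent Accelerated Algorithm for the Proximity Operator in Hybrid TV-Wavelet Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Huo and Wen proved, without a rate, that a dual iteration converges to the proximity operator of isotropic total variation (TV) plus a wavelet $L_1$ norm. Accelerated dual methods reach squared error $O(K^{-2})$ after $K$ iterations, with a constant that can grow like a power of the number $N$ of pixels. We modify the iteration by using extrapolation and adaptive step sizes. For every orthonormal transform, the new method converges to a saddle point, and its error is controlled by the sparsity of the solution. For the Haar transform on a dyadic square, we also prove that the solution is always nearly sparse. Consequently, for the Haar transform, any fixed $\delta>0$ and any fixed ratio of the two positive regularization parameters, the relative objective error is at most $(\log N)^{O(1)}K^{-2+\delta}$ for every image. The cost is $O(N)$ operations per iteration, plus $O(N\log N)$ in total. An example shows that the original iteration and its usual acceleration need a number of iterations polynomial in $N$. Our constants are large, so the improvement is asymptotic.

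**AMS subject classifications:** 65K10, 68U10

**Key words:** Total variation, wavelet, proximity operator, convergence rate, sparsity.

## 1. Introduction

An image $f$ observed through a linear system with noise is commonly recovered by minimising a data-fitting term plus a regulariser. In MR imaging, a standard regulariser is the sum of the TV and the $L_1$ norm of the wavelet coefficients [12]. Forward-backward methods for this model repeatedly solve

$$\min_f\ Q(f)\equiv\tfrac12\|f-g\|_2^2+\lambda_1\mathrm{TV}(f)+\lambda_2\|Wf\|_1, \tag{1.1}$$

where $W$ is orthonormal. We denote the minimizer by $f^*$, the minimum by $Q^*$, and the number of pixels by $N$.

Fang, Huo & Wen [6] solve (1.1) by alternating a soft-thresholding and a projection:

$$f^{k+1}=W^TS_{\lambda_2}\big(W(g-\lambda_1\mathrm{div}\,p^k)\big),\qquad p^{k+1}=P_A\big(p^k-\tau\lambda_1\nabla f^{k+1}\big). \tag{1.2}$$

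Their main result (Theorems 2.2 and 2.3 there) is convergence to a saddle point when $0<\tau<1/(4\lambda_1^2)$. The scheme belongs to the dual forward-backward family of Combettes, Dũng & Vũ [5].

Beck & Teboulle [1] accelerated such schemes. Their result gives $\|f^K-f^*\|_2^2=O(\lambda_1^2\|p^*\|_2^2/K^2)$, where $p^*$ is a dual solution and $\|p^*\|_2^2\le N$. Kim & Fessler [11] improved the corresponding rate for the objective, and the accelerated method of Chambolle & Pock [2,3] gives objective bounds of order $\lambda_1^2N/K^2$. All these bounds deteriorate polynomially with the image size.

The published bounds known to us that avoid this deterioration are slower in $K$. For $\lambda_2=0$ and bounded images, Jacobs *et al.* [9] reach accuracy $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations, independently of the grid. For the related box-simplex games, Sherman [14] and Jambulapati & Tian [10] need $O(\varepsilon^{-1})$ iterations, up to logarithms.

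We show that in the hybrid problem both advantages can essentially be had at once. For the Haar transform on a dyadic square and $\lambda_1,\lambda_2>0$, our iterates $f^K$ and their weighted averages $\bar f^K$ satisfy

$$Q(\bar f^K)-Q^*+\tfrac18\|f^K-f^*\|_2^2\le(\log_2N+3)^{C}\,\frac{Q^*}{K^{2-\delta}} \tag{1.3}$$

for all $g$, $K$ and $\delta>0$. Here $C$ depends only on $\delta$ and $\lambda_1/\lambda_2$. No sparsity or nondegeneracy is assumed. The proof has two parts:

- Theorem 2.1, valid for any orthonormal $W$, bounds the error in terms of the sparsity of $Wf^*$.
- Theorem 2.2 shows that the Haar coefficients of $f^*$ are always nearly sparse, although the TV term couples them.

The algorithm builds on the accelerated primal-dual method [2,3] and on diagonal preconditioning [13]. Weighting the dual metric by primal quantities is an idea of Sherman [14], and step sizes that grow with the iterates are used in Ref. [8]. Sparsity-dependent rates for smooth problems appear in Ref. [7]. Our sparsity proof uses the hole-filling technique of Widman [15] and the uniformly bounded variation of Haar functions, which is exploited in Ref. [4].

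Section 2 contains the algorithm and the proof of (1.3). Section 3 treats MR reconstruction, Section 4 gives lower bounds for (1.2) and its acceleration, and Section 5 concludes.

## 2. Adaptive Iterative Algorithm for Hybrid TV and $L_1$ Regularized Problems

Images are real functions on a rectangular grid of $N\ge2$ pixels $j=(r,s)$. The gradient has components $(\nabla_xf)_{r,s}=f_{r+1,s}-f_{r,s}$ and $(\nabla_yf)_{r,s}=f_{r,s+1}-f_{r,s}$, where differences that leave the grid are zero. We put

$$\mathrm{TV}(f)=\sum_j|(\nabla f)_j|,\qquad \mathrm{div}=-\nabla^T,\qquad A=\{p:\ |p_j|\le1\text{ for all }j\},$$

with $|\cdot|$ the Euclidean norm on $\mathbb R^2$. Soft-thresholding is $S_\lambda(t)=\mathrm{sgn}(t)(|t|-\lambda)_+$. The projection $P_A$ applies $P(q)=q/\max(1,|q|)$ at each pixel.

Let $\psi_1,\dots,\psi_N$ be the rows of $W$. Write $x=Wf$, $b=Wg$ and $B=-\lambda_1\nabla W^T$, so that $B_{ji}=-\lambda_1(\nabla\psi_i)_j\in\mathbb R^2$. Then $Q(f)=\max_{p\in A}J(f,p)$, where

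$$J(f,p)=\sum_i\Phi_i(x_i)+\langle Bx,p\rangle,\qquad \Phi_i(t)=\tfrac12(t-b_i)^2+\lambda_2|t|.$$

This is the saddle function of Ref. [6].

Fix $c\ge\lambda_1\max_i\mathrm{TV}(\psi_i)$. For weights $w_i>0$ put $m_j=c\sum_iw_i|B_{ji}|$. From $\sum_j|B_{ji}|\le c$ and the Cauchy-Schwarz inequality,

$$|(B^Tq)_i|\le c\max_j|q_j|,\qquad \sum_iw_i(B^Tq)_i^2\le\sum_jm_j|q_j|^2,\qquad \sum_jm_j\le c^2\sum_iw_i. \tag{2.1}$$

### 2.1. Adaptive Iterative Method

A small weight slows down its coefficient and permits long dual steps. We raise a weight only when its coefficient grows.

**Algorithm 2.1.** Let $L=\lceil\log_2N\rceil$, $x^0=0$ and $p^0=p^{-1}=0$. Set $w_i^0=1$ if $|S_{\lambda_2}(b_i)|\ge4c$, and $w_i^0=2^{-L}$ otherwise. For $k=1,2,\dots$, with $\theta_k=4/(k+3)$:

1. Set $q^k=p^{k-1}+\frac{k-1}{k}(p^{k-1}-p^{k-2})$.
2. Set $x_i^k=S_{\theta_kw_i^{k-1}\lambda_2}\big((1-\theta_k)x_i^{k-1}+\theta_kw_i^{k-1}(b-B^Tq^k)_i\big)$ and $f^k=W^Tx^k$.
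3. Starting from $w=w_i^{k-1}$, double $w$ as long as $w<1$ and $k|x_i^k|>16cw$. Call the result $w_i^k$.
4. Set $m_j^k=c\sum_iw_i^k|B_{ji}|$ and $p_j^k=P\big(p_j^{k-1}+k(Bx^k)_j/(8m_j^k)\big)$. If $m_j^k=0$, keep $p_j^k=0$.

The averages of $f^k$ and $p^k$ over $1\le k\le K$, with weights proportional to $k$, are denoted by $\bar f^K$ and $\bar p^K$.

Like (1.2), an iteration applies each of $W$, $W^T$, $\nabla$ and $\mathrm{div}$ once. A weight doubles at most $L$ times, so maintaining $m^k$ costs $O(L\sum_i|\mathrm{supp}\,\nabla\psi_i|)$ operations over the whole run.

**Theorem 2.1.** *Let $W$ be orthonormal, $\lambda_1>0$ and $\lambda_2\ge0$. Put*

$$\eta_K=\frac{12(L+6)c}{K},\qquad \Theta_K(f)=\eta_K^2+\sum_i\min\big\{\eta_K|(Wf)_i|,\ \eta_K^2\big\}.$$

*For every image $f$ and every $K\ge1$,*

$$Q(\bar f^K)+\tfrac18\|f^K-f\|_2^2\le Q(f)+\Theta_K(f). \tag{2.2}$$

*Moreover, $(f^K,\bar p^K)$ converges to a saddle point of $J$.*

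In particular, if $Wf^*$ has $\|Wf^*\|_0$ nonzero entries, the error is $O\big(c^2(1+\|Wf^*\|_0)\log^2N/K^2\big)$.

*Proof.* Fix $x=Wf$ and $p\in A$. Let $\mu_k=k(k+1)/4$, $v_i^k=1/w_i^k-1$ and $z^k=B^T(p^k-p^{k-1})$. Define

$$V_{k,i}=\frac{\mu_k}{2}\Big[(x_i^k-x_i)^2+v_i^k\big((x_i^k)^2-2x_i^kx_i\big)\Big]-k(x_i^k-x_i)z_i^k+4w_i^k(z_i^k)^2,$$

$$V_k=\sum_iV_{k,i}+4\sum_jm_j^k|p_j^k-p_j|^2.$$

*Step 1: one iteration.* We claim that

$$k\big[J(f^k,p)-J(f,p^k)\big]+V_k-V_{k-1}\le\sum_ie_{k,i}, \tag{2.3}$$

where

$$e_{k,i}=-\frac k4(x_i^k-x_i)^2+\Big[\frac k2v_i^{k-1}+\mu_k(v_i^{k-1}-v_i^k)\Big]x_i^kx_i.$$

With $y=B^Tq^k$, the first term of (2.3) equals

$$k\sum_i\big[\Phi_i(x_i^k)-\Phi_i(x_i)+y_i(x_i^k-x_i)\big]+k\langle Bx^k,p-p^k\rangle+\langle x^k-x,\,kz^k-(k-1)z^{k-1}\rangle. \tag{2.4}$$

We bound the three parts in turn. In scalar formulas we drop the index $i$ and write $w=w^{k-1}$, $v=v^{k-1}$, $v'=v^k$ and $\Delta=x^k-x^{k-1}$. Let

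$$\phi_v(t)=\tfrac12(t-x)^2+\tfrac v2(t^2-2tx)=\frac{(t-x)^2}{2w}-\frac{vx^2}{2}.$$

Since $\theta_k=k/(k+\mu_{k-1})$, the thresholding step means that $k(\xi+vx^k+y)+\mu_{k-1}\Delta/w=0$ for some $\xi\in\partial\Phi(x^k)$. As $\Phi$ is 1-strongly convex,

$$\begin{aligned}k\big[\Phi(x^k)-\Phi(x)+y(x^k-x)\big]\le{}&\mu_{k-1}\Big[\phi_v(x^{k-1})-\phi_v(x^k)-\frac{\Delta^2}{2w}\Big]\\&-\frac k2(x^k-x)^2-kvx^k(x^k-x).\end{aligned}$$

Use $\mu_k-\mu_{k-1}=k/2$ and discard the term $-\frac34kv(x^k)^2$. The right side is then at most

$$\mu_{k-1}\phi_v(x^{k-1})-\mu_k\phi_{v'}(x^k)+e_{k,i}-\frac{\mu_{k-1}\Delta^2}{2w}-\frac{\mu_k}{2}(v-v')(x^k)^2. \tag{2.5}$$

Next use the projection inequality, (2.1) and $|p_j^{k-1}-p_j|\le2$. They bound the second part of (2.4) by

$$4\sum_j\Big[m_j^{k-1}|p_j^{k-1}-p_j|^2-m_j^k|p_j^k-p_j|^2\Big]-4\sum_iw_i^k(z_i^k)^2+16c^2\sum_i(w_i^k-w_i^{k-1}). \tag{2.6}$$

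A doubling from $\omega$ to $2\omega$ adds $16c^2\omega$ to the last term of (2.6). It occurs only if $k|x^k|>16c\omega$, so it contributes $-\mu_k(x^k)^2/(4\omega)\le-16c^2\omega$ to the last term of (2.5). These two terms therefore have nonpositive total.

Finally, by Young's inequality, each coordinate of the third part of (2.4) is at most

$$k(x^k-x)z^k-(k-1)(x^{k-1}-x)z^{k-1}+4w(z^{k-1})^2+\frac{(k-1)^2\Delta^2}{16w}.$$

Since $(k-1)^2/16\le\mu_{k-1}/2$, adding the three bounds gives (2.3).

*Step 2: the cost of one coefficient.* Let $T$ be the number of $k\le K$ with $w_i^{k-1}<1$. For $k\le T$ we have $(k-1)|x^{k-1}|\le16cw^{k-1}$, $|S_{\lambda_2}(b_i)|<4c$ and $|y|\le3c$. The thresholding step therefore gives

$$(k+3)|x^k|\le(k-1)|x^{k-1}|+4w^{k-1}|S_{\lambda_2}(b_i-y)|\le44cw^{k-1}.$$

Suppose that iteration $k$ makes $n_k$ doublings. Then $v^{k-1}-v^k\le n_k/(2w^{k-1})$, so

$$e_{k,i}\le-\tfrac k4x^2+22c|x|+\tfrac{11}{2}n_kkc|x|\qquad(k\le T).$$

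For $k>T$ we have $e_{k,i}\le0$. Since $\sum_kn_k\le L$,

$$\sum_{k\le K}e_{k,i}\le\big(22+\tfrac{11}2L\big)cT|x|-\tfrac18T^2x^2. \tag{2.7}$$

If $w^K=1$, Young's inequality gives $V_{K,i}\ge\frac{\mu_K}4(x^K-x)^2$. If $w^K<1$, then $T=K$ and $v^K\ge1/(2w^K)$, whence

$$K|x^Kz^K|\le\tfrac{\mu_K}2v^K(x^K)^2+4w^K(z^K)^2,\qquad K|z^K|\le2cK,\qquad \mu_Kv^K|x^K|\le8cK.$$

In this case $V_{K,i}\ge\frac{\mu_K}4(x^K-x)^2-10cT|x|$. With $M=6(L+6)$, both cases and (2.7) yield

$$\sum_{k\le K}e_{k,i}-V_{K,i}+\frac{\mu_K}4(x^K-x)^2\le McT|x|-\frac{T^2x^2}8\le\min\{McK|x|,\,2M^2c^2\}. \tag{2.8}$$

By (2.1), $V_0\le4c^2+4c^2\,\#\{i:w_i^0=1\}$. If $w_i^0=1$, then $x^1=S_{\lambda_2}(b_i)$ has modulus at least $4c$, so

$$4c^2+e_{1,i}\le\min\{2c|x|,\,4c^2\}.$$

For these indices, the final bound in (2.8) thus remains true after adding $4c^2$ to the left side.

*Step 3: summation.* Sum (2.3) over $k\le K$ and divide by $\sum_{k\le K}k=2\mu_K\ge K^2/2$. Since $J$ is convex in $f$ and affine in $p$,

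$$J(\bar f^K,p)-J(f,\bar p^K)+\tfrac18\|f^K-f\|_2^2\le\Theta_K(f). \tag{2.9}$$

Maximising over $p\in A$ and using $J(f,\bar p^K)\le Q(f)$ proves (2.2).

*Step 4: convergence.* Taking $f=f^*$ in (2.2) shows that $f^K\to f^*$, and hence $\bar f^K\to f^*$. By (2.9), $(f^*,p')$ is a saddle point for every cluster point $p'$ of $\bar p^K$.

The weights, and hence the $m_j^k$, are eventually constant. If a weight stays below 1, then $x_i^k\to0$, so $(Wf^*)_i=0$. With $(f,p)=(f^*,p')$, it follows that $e_{k,i}\le0$ and $V_k\ge0$ for large $k$. By (2.3), $V_k$ converges.

Subtracting these sequences for two cluster points $p'$ and $p''$ shows that $\sum_jm_j\langle p_j^k,p_j'-p_j''\rangle$ converges. The same then holds with $\bar p^K$ in place of $p^k$, so $\sum_jm_j|p_j'-p_j''|^2=0$. Both points vanish wherever $m_j=0$, so $p'=p''$. □

### 2.2. Near Sparsity of the Minimizer

From now on, the grid is $n\times n$ with $n=2^\nu\ge2$, $W$ is the Haar transform, and $\lambda_1,\lambda_2>0$.

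A dyadic interval is an interval $(kh,(k+1)h]\subset(0,n]$ with $k$ an integer and $h\in\{1,2,4,\dots\}$. A dyadic square is a product of two such intervals of equal length. The Haar basis consists of a constant and three wavelets for each dyadic square of side $h\ge2$. Each wavelet has mean zero and equals $1/h$ or $-1/h$ on each quarter of its square. Its variation along any grid line is at most $4/h$, so $\mathrm{TV}(\psi_i)\le8$. We take $c=8\lambda_1$ and put

$$d=\lceil32\lambda_1/\lambda_2\rceil,\qquad G=(\log_2N+3)^d=(2\nu+3)^d,\qquad I=\{i:|b_i|>\lambda_2/2\}.$$

**Theorem 2.2.** *In this setting, for every $g$ and every integer $a\ge1$, there is an index set $\Lambda$ such that*

$$|\Lambda|\le4G^{8a+4}(1+\nu|I|),\qquad \sum_{i\notin\Lambda}|(Wf^*)_i|\le G^{-a^2}\|Wf^*\|_1.$$

We will compare $f^*$ with truncations of its Haar expansion. The difficulty is that truncation can increase the isotropic TV by a constant factor. We control the increase with a dual field whose two components have almost disjoint supports.

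**Definition 2.1 (cut-off functions).** Form a graph on $\{0,\dots,n\}$ by joining the two endpoints of every dyadic interval. For a vertex set $Z$, its cut-off function is $(1-\mathrm{dist}(r,Z)/d)_+$, where dist is the graph distance. Fix a power of two $H$ with $2\le H\le n$.

- $\chi_U$ is the cut-off function of the two endpoints of a dyadic interval $U$.
- $\chi$ is the cut-off function of the multiples of $H$.
- $E$ is the support of $\chi$, and $\rho=G/H$.

A cut-off function changes by at most $1/d$ between the endpoints of any dyadic interval. Degrees in the graph are at most $2\nu+2$, so $\chi_U$ is nonzero at no more than $2(2\nu+3)^{d-1}\le G$ points.

A path cannot leave a dyadic interval without visiting one of its endpoints. Hence a dyadic interval of length $H$ contains at most $G$ points of $E$. For every dyadic interval $U$ of length $h\ge H$ we therefore have

$$|E\cap U|\le\rho h,\qquad \mathrm{supp}\,\chi_U\subset E. \tag{2.10}$$

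**Definition 2.2 (trees).** A *tree* $\mathcal T$ is a nonempty family of dyadic squares of side at least $H$ that is closed under passing to larger dyadic squares containing a member.

- Its *blocks* are its members of side $H$.
- Its *leaves* are the maximal dyadic squares of side at least $H$ that are not in $\mathcal T$.
- A *crossing* is a pixel $(r,s)$ of a leaf $U\times U'$ with $\chi_U(r)\chi_{U'}(s)>0$.
- $\Lambda(\mathcal T)$ indexes the basis functions that are not supported in a leaf.
- $\mathcal T^+$ consists of the dyadic squares that equal or touch, along a side or at a corner, a member of $\mathcal T$ of the same size.

The blocks and leaves partition the grid. There are at most $4|\mathcal T|$ leaves, each with at most $G^2$ crossings, and $|\Lambda(\mathcal T)|\le H^2|\mathcal T|$. The family $\mathcal T^+$ is again a tree, and $k$ applications of $^+$ multiply the size by at most $(2k+1)^2$.

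For an image $f$ with $x=Wf$, put

$$\Pi_{\mathcal T}f=\sum_{i\in\Lambda(\mathcal T)}x_i\psi_i,\qquad t(\mathcal T)=\sum_{i\notin\Lambda(\mathcal T)}|x_i|.$$

Thus $\Pi_{\mathcal T}$ replaces $f$ by its mean on each leaf.

**Lemma 2.1.** *Let $\mathcal S\subset\mathcal T$ be trees such that every crossing of $\mathcal S$ lies in a block of $\mathcal T$. Then, for every $f$,*

$$\mathrm{TV}(\Pi_{\mathcal T}f)-\mathrm{TV}(f)\le8\big[t(\mathcal T)-t(\mathcal T^+)\big]+4(d^{-1}+\rho)\,t(\mathcal T^+)+8\rho\,t(\mathcal S).$$

*Proof.* Put $u=\Pi_{\mathcal T}f$. We construct a field with components $p_1(r,s)$ and $p_2(r,s)$.

Let $\Omega$ be the set of pixels $(r,s)$ for which one of $(r,s)$, $(r+1,s)$, $(r,s+1)$ lies in a block of $\mathcal T$. On $\Omega$ put $p=\nabla u/|\nabla u|$, with $0/0=0$.

Call a square a *cell* if it is a leaf of $\mathcal T^+$, or a block of $\mathcal T^+$ that is not in $\mathcal T$. The image $u$ is constant on each cell. A pixel $(r,s)\notin\Omega$ lies in a unique cell $(r_-,r_+]\times(s_-,s_+]$, and that cell lies in a leaf $U\times U'$ of $\mathcal S$. Let $\sigma_1(\cdot,s)$ be the affine function with values $\mathrm{sgn}(\nabla_xu)_{r_\pm,s}$ at $r_\pm$, the value at $r_-=0$ being zero. Set

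$$p_1=\alpha_1\sigma_1,\qquad \alpha_1(r,s)=\begin{cases}\chi(r),&s\notin E,\\ \chi_U(r),&s\in E.\end{cases} \tag{2.11}$$

Define $p_2=\alpha_2\sigma_2$ by exchanging the two directions.

*(a) The field belongs to $A$.* Suppose that $\alpha_1$ and $\alpha_2$ are both positive at $(r,s)\notin\Omega$. Then $r,s\in E$ by (2.10), so $\chi_U(r)\chi_{U'}(s)>0$. The pixel is thus a crossing of $\mathcal S$ and lies in $\Omega$, a contradiction. Outside $\Omega$, at most one component of $p$ is therefore nonzero, and its modulus is at most 1.

*(b) We have $\langle\nabla u,p\rangle\ge\mathrm{TV}(u)-8\rho\,t(\mathcal S)$.* On $\Omega$ we have $\nabla u\cdot p=|\nabla u|$. Outside $\Omega$, $\nabla_xu$ vanishes unless $r=r_+$, and similarly for $\nabla_yu$. Hence

$$|\nabla u|-\nabla u\cdot p\le(1-\alpha_1)|\nabla_xu|+(1-\alpha_2)|\nabla_yu|.$$

Since $\chi(r_+)=1$, the first term can be nonzero only if $s\in E$ and $r$ is not an endpoint of $U$. At such a pixel $\nabla_x\Pi_{\mathcal S}f=0$. Also, wavelets supported in blocks of $\mathcal T$ have zero gradient outside $\Omega$.

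At such a pixel, $\nabla_xu$ is therefore a sum of terms $x_i\nabla_x\psi_i$ with $i\notin\Lambda(\mathcal S)$ and side $h>H$. By (2.10), each of these wavelets satisfies

$$\sum_{s\in E}\sum_r|(\nabla_x\psi_i)_{r,s}|\le\rho h\cdot\frac4h=4\rho.$$

The first terms thus sum to at most $4\rho\,t(\mathcal S)$. The same holds for the second terms.

*(c) If a wavelet $\psi$ is supported in a leaf of $\mathcal T^+$, then $|\langle\nabla\psi,p\rangle|\le4(d^{-1}+\rho)$.* Let the leaf be $R=(r_-,r_+]\times(s_-,s_+]$, of side $h_R$. Neither $R$ nor any dyadic square of the same size touching it belongs to $\mathcal T$. So $u$ is constant on each of these squares, and they contain no block of $\mathcal T$.

It follows that the pixels with $r_-\le r\le r_+$ and $s_-<s\le s_+$ lie outside $\Omega$. It also follows that the function $\sigma_1$ of $R$ does not depend on $s$. Its slope $\gamma$ satisfies $|\gamma|\le2/h_R$.

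Formula (2.11) for $R$ remains valid at $r=r_-$, with the convention $p_1(0,s)=0$. Indeed, the cell containing $(r_-,s)$ gives the same value of $\sigma_1$ there. If that cell lies in the same leaf of $\mathcal S$, it uses the same $\alpha_1$. Otherwise $r_-$ is an endpoint for both leaves, and both values of $\alpha_1$ equal 1.

Since also $p_1(n,s)=0$, summation by parts gives

$$\langle\nabla_x\psi,p_1\rangle=-\sum_{r,s}\psi_{r,s}\big(p_1(r,s)-p_1(r-1,s)\big).$$

Let $\psi$ have side $h$ and $r$-range $(r_0,r_2]$, with midpoint $r_1$. For each of the $h$ relevant values of $s$, the sum involves $p_1$ only at $r_0$, $r_1$ and $r_2$. The coefficients at $r_0$ and $r_2$ have modulus $1/h$. Replacing $\alpha_1(r_0,s)$ and $\alpha_1(r_2,s)$ by $\alpha_1(r_1,s)$ therefore changes the total by at most $2/d$. What remains is

$$-\gamma\sum_{r,s}\psi_{r,s}\,\alpha_1(r_1,s)=-\gamma\sum_{r,s}\psi_{r,s}\big(\alpha_1(r_1,s)-\chi(r_1)\big),$$

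because $\psi$ has mean zero. Only $s\in E$ contributes to the last sum. There are at most $\rho h_R$ such values, each contributing at most 1 in modulus. Hence $|\langle\nabla_x\psi,p_1\rangle|\le2/d+2\rho$. The other direction is identical, which proves (c).

By (a),

$$\mathrm{TV}(f)\ge\langle\nabla f,p\rangle=\langle\nabla u,p\rangle+\sum_{i\notin\Lambda(\mathcal T)}x_i\langle\nabla\psi_i,p\rangle.$$

Apply (b) to the first term and (c) to the indices outside $\Lambda(\mathcal T^+)$. For the remaining indices use $|\langle\nabla\psi_i,p\rangle|\le8$. □

*Proof of Theorem 2.2.* Choose a power of two $H$ with $G^{a+2}\le H<2G^{a+2}$. If $H>n$, the set of all $N<H^2$ indices will do. Otherwise the preceding definitions apply, with $\rho\le G^{-a-1}\le1/d$. We take $f=f^*$.

Let $\mathcal T_0$ consist of the whole square and all dyadic squares of side at least $H$ that contain the support of some $\psi_i$ with $i\in I$. Then $I\subset\Lambda(\mathcal T_0)$ and $|\mathcal T_0|\le1+\nu|I|$.

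For $i\notin I$ we have $\Phi_i(x_i)-\Phi_i(0)\ge\lambda_2|x_i|/2$. For any tree $\mathcal T\supset\mathcal T_0$, the inequality $Q(f^*)\le Q(\Pi_{\mathcal T}f^*)$ thus gives

$$\frac{16}{d}\,t(\mathcal T)\le\frac{\lambda_2}{2\lambda_1}\,t(\mathcal T)\le\mathrm{TV}(\Pi_{\mathcal T}f^*)-\mathrm{TV}(f^*).$$

Whenever Lemma 2.1 applies, we combine it with this bound and with $t(\mathcal T^+)\le t(\mathcal T)$ to obtain

$$(1+d^{-1})\,t(\mathcal T^+)\le t(\mathcal T)+\rho\,t(\mathcal S). \tag{2.12}$$

Given a tree $\mathcal S\supset\mathcal T_0$, add all dyadic squares of side at least $H$ that contain a crossing of $\mathcal S$. Then apply $^+$ exactly $d\nu$ times, and call the result $\mathcal S'$. Inequality (2.12) holds at each application, with the same $\mathcal S$. Since $(1+1/d)^d\ge2$, $2^{-\nu}\le\rho$ and $2d\le G$,

$$t(\mathcal S')\le(2^{-\nu}+d\rho)\,t(\mathcal S)\le G^{-a}\,t(\mathcal S).$$

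Since $4\nu+1\le G^2$ and $2d\nu+1\le G$,

$$|\mathcal S'|\le(1+4\nu G^2)(2d\nu+1)^2|\mathcal S|\le G^6|\mathcal S|.$$

Perform this construction $a$ times, starting from $\mathcal T_0$. The final tree $\mathcal T$ has $t(\mathcal T)\le G^{-a^2}\|Wf^*\|_1$ and $|\Lambda(\mathcal T)|\le H^2G^{6a}(1+\nu|I|)$, as required. □

### 2.3. The Rate for Arbitrary Data

We now combine the two theorems into our main result.

**Theorem 2.3.** *Let $W$ be the Haar transform on a $2^\nu\times2^\nu$ grid, let $\lambda_1,\lambda_2>0$, and let $G=(\log_2N+3)^{\lceil32\lambda_1/\lambda_2\rceil}$. For every $g$, $K\ge1$ and $\delta>0$, Algorithm 2.1 with $c=8\lambda_1$ satisfies*

$$Q(\bar f^K)-Q^*+\tfrac18\|f^K-f^*\|_2^2\le G^{19}e^{8\sqrt{\ln G\,\ln K}}\,\frac{Q^*}{K^2}\le G^{19+16/\delta}\,\frac{Q^*}{K^{2-\delta}}.$$

*For fixed $\delta$ and $\lambda_1/\lambda_2$, and $0<\varepsilon\le1$, it therefore finds an image with $Q\le(1+\varepsilon)Q^*$ in $N(\log N)^{O(1)}\varepsilon^{-1/2-\delta}$ operations.*

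*Proof.* If $I$ is empty, then $f^*$ and all iterates vanish. Otherwise, since $\min\Phi_i\ge\lambda_2^2/8$ for $i\in I$,

$$1\le|I|\le8Q^*/\lambda_2^2,\qquad \|Wf^*\|_1\le Q^*/\lambda_2.$$

Also $L=2\nu$ and $c\le d\lambda_2/4$, so $\eta_K\le3d(2\nu+6)\lambda_2/K\le5G\lambda_2/K$.

Apply Theorem 2.2 with $a=\lfloor\sqrt{\ln K/\ln G}\rfloor+1$. Then $G^{-a^2}\le1/K$. Since $\nu+1\le G/2$, we also have $1+|\Lambda|\le3G^{8a+5}|I|$. Using $G\ge5$,

$$\Theta_K(f^*)\le\eta_K^2(1+|\Lambda|)+\frac{\eta_K\|Wf^*\|_1}{K}\le\big(600G^{8a+7}+5G\big)\frac{Q^*}{K^2}\le G^{8a+11}\frac{Q^*}{K^2}.$$

The first inequality of the theorem follows from (2.2) and $G^{8a}\le G^8e^{8\sqrt{\ln G\ln K}}$. The second follows from $8\sqrt{\ln G\ln K}\le(16/\delta)\ln G+\delta\ln K$.

The Haar transform costs $O(N)$ operations. The gradient of a wavelet of side $h$ is supported on at most $6h$ pixels, so $\sum_i|\mathrm{supp}\,\nabla\psi_i|\le18N$. Hence $K$ iterations cost $O(N(K+\log N))$. For the operation count we may assume $\delta\le1$, and then $1/(2-\delta)\le1/2+\delta$. □

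## 3. MR Image Reconstruction

Let $F_p$ consist of some rows of the unitary Fourier matrix, and let $y$ be the sampled k-space data. For real images, the reconstruction model is

$$\min_f\ Q_0(f)\equiv D(f)+\lambda_1\mathrm{TV}(f)+\lambda_2\|Wf\|_1,\qquad D(f)=\tfrac12\|F_pf-y\|_2^2.$$

We use Algorithm 2.1 as the inner solver of a forward-backward method, starting from $f_0=0$. At outer step $l$, solve (1.1) with $g=f_{l-1}-D'(f_{l-1})$ to relative accuracy $\varepsilon$. Let $f_l$ be the result if it lowers $Q_0$, and let $f_l=f_{l-1}$ otherwise.

**Proposition 3.1.** *Let $\lambda_2>0$ and $M_0=\frac12\|y\|_2^2$. Then*

$$Q_0(f_T)-\min Q_0\le\frac{8M_0^2}{\lambda_2^2T}+T\varepsilon M_0.$$

*Proof.* At step $l$ put $\tilde Q=Q+D(f_{l-1})-\frac12\|D'(f_{l-1})\|_2^2$. Since $\|F_p\|\le1$,

$$Q\le\tilde Q,\qquad Q_0\le\tilde Q\le Q_0+\tfrac12\|\cdot-f_{l-1}\|_2^2.$$

Hence $\min Q\le Q_0(f_{l-1})\le M_0$, and $Q_0(f_l)\le\min\tilde Q+\varepsilon M_0$.

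Let $f^\dagger$ minimise $Q_0$. From $\lambda_2\|f\|_2\le Q_0(f)$ we get $\|f_{l-1}-f^\dagger\|_2\le2M_0/\lambda_2$. Evaluate $\tilde Q$ at $f_{l-1}+\frac2{l+1}(f^\dagger-f_{l-1})$. The gaps $\Delta_l=Q_0(f_l)-Q_0(f^\dagger)$ then satisfy

$$l(l+1)\Delta_l\le l(l-1)\Delta_{l-1}+8M_0^2/\lambda_2^2+l(l+1)\varepsilon M_0.$$

Summing over $l\le T$ proves the claim. □

With $\varepsilon=T^{-2}$, the error is $O(1/T)$, with a constant depending only on $\|y\|_2$ and $\lambda_2$. In the setting of Theorem 2.3, with $\delta$ and $\lambda_1/\lambda_2$ fixed, each outer step needs $(\log N)^{O(1)}T^{1+2\delta}$ inner iterations. This number can be fixed in advance, independently of the data and the sampling pattern.

## 4. Comparison with the Dual Gradient Methods

We now show that the polynomial dependence on $N$ is a real feature of the earlier dual methods. Put

$$f(p)=W^TS_{\lambda_2}(b-B^Tp),\qquad \Psi(p)=\tfrac12\|f(p)\|_2^2.$$

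The function $\Psi$ is convex, and its gradient $\Psi'(p)=\lambda_1\nabla f(p)$ is $8\lambda_1^2$-Lipschitz. Consider

$$q^k=p^k+\beta_k(p^k-p^{k-1}),\qquad p^{k+1}=P_A\big(q^k-\tau\Psi'(q^k)\big),\qquad p^0=p^{-1}=0. \tag{4.1}$$

For $\beta_k=0$ this is (1.2). The method of Ref. [1] has $\beta_k\in[0,1]$.

**Proposition 4.1.** *In the Haar setting, let $\psi$ be the wavelet equal to $1/n$ for $r\le n/2$ and to $-1/n$ otherwise. Let $g=(\lambda_2+4\lambda_1)\psi$. Then $f^*=2\lambda_1\psi$, and the iterates (4.1) satisfy $\|f(p^k)-f^*\|_2\ge\frac12\|f^*\|_2$ in each of the following cases:*

1. *all $\beta_l=0$, $0<\tau\le1/(4\lambda_1^2)$ and $k\le N^{1/2}/4$;*
2. *all $\beta_l\in[0,1]$, $0<\tau\le1/(8\lambda_1^2)$ and $k\le N^{1/4}/\sqrt8$.*

*Proof.* We have $\mathrm{TV}(\psi)=2$ and $\|\nabla\psi\|_2=2/\sqrt n$. The field $p^*_{r,s}=(2\min(r,n-r)/n,\,0)$ belongs to $A$ and has divergence $2\psi$. So $f(p^*)=2\lambda_1\psi$ and $\langle\psi,\mathrm{div}\,p^*\rangle=\mathrm{TV}(\psi)$. Hence $(2\lambda_1\psi,p^*)$ is a saddle point.

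For any $p$,

$$\langle f(p),\psi\rangle\ge4\lambda_1-2\lambda_1\|p\|_2/\sqrt n.$$

It therefore suffices to show that $\|p^k\|_2\le\sqrt n/2$.

In case 1 the iteration map is nonexpansive. Thus $\|p^k\|_2\le k\|p^1\|_2\le2k/\sqrt n\le\sqrt n/2$.

In case 2 the projected gradient inequality gives

$$\Psi(p^{l+1})+\frac{\|p^{l+1}-p^l\|_2^2}{2\tau}\le\Psi(p^l)+\frac{\|q^l-p^l\|_2^2}{2\tau}\le\Psi(p^l)+\frac{\|p^l-p^{l-1}\|_2^2}{2\tau}.$$

Each step thus has squared length at most $2\tau\Psi(0)\le2$, and $\|p^k\|_2\le\sqrt2\,k\le\sqrt n/2$. □

In this example $Q^*\le\frac12(\lambda_2+4\lambda_1)^2$ for all $N$, so neither method satisfies a distance bound of the form (1.3). For Algorithm 2.1 on the same data, Theorem 2.1 gives $\|f^K-f^*\|_2\le4\eta_K=O(\lambda_1\log N/K)$.

## 5. Conclusion

With extrapolation and adaptive step sizes, the thresholding and projection scheme of Ref. [6] still converges to a saddle point, and its rate is governed by the sparsity of the solution. For the Haar transform the required sparsity holds automatically. At any fixed ratio $\lambda_1/\lambda_2$, this gives the rate $K^{-2+\delta}$ for all data, with only polylogarithmic dependence on the image size.

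The power of the logarithm is large and grows with $\lambda_1/\lambda_2$ and $1/\delta$. We have made no numerical tests and claim no speed-up at practical image sizes. Theorem 2.1 covers every orthonormal transform, but we have proved Theorems 2.2 and 2.3 only for the Haar basis. Their extension to smoother wavelets remains open.
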